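# CONDITIONING OF FILTER DESIGN OVER POSITIVE POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recursive filters with prescribed passbands and stopbands can be designed by solving convex feasibility problems in two positive trigonometric polynomials. Genin, Hachez, Nesterov and Van Dooren [6] saw this method fail from order seven onwards, and concluded from experiments that the problem is intrinsically ill-conditioned. We ask how much of the ill-conditioning survives a change of coordinates. Fix finitely many bands and a tolerance profile, and let the specification have relative slack $0<\eta\le 1/2$ at order $n$. If one norm must serve all frequency shifts of the bands, the best worst-case condition number is $\Gamma^n$, up to factors polynomial in $n$ and $1/\eta$. We determine $\Gamma>1$, in closed form for lowpass filters. In a weighted uniform norm constructed in advance from the specification, the condition number is instead of exact order $1/\eta$, uniformly in $n$. This gives an exact semidefinite formulation, and a rational basis with Euclidean condition number $\mathcal O(n/\eta)$. All constants depend on the bands and the profile.

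**Keywords:** positive polynomials, filter design, condition number, Zolotarev problem, potential theory.

## 1 FEASIBILITY PROBLEMS OVER PAIRS OF POSITIVE POLYNOMIALS

Let $\Delta$ be the unit circle and $\mathcal T_n$, $n\ge1$, the space of real-valued trigonometric polynomials of degree at most $n$. As in [6], a polynomial is called positive when it is nonnegative. The squared gain of a recursive filter of order $n$ is a quotient $R=p_1/p_2$ of two positive elements of $\mathcal T_n$.

Fix passbands $\Omega_1$ and stopbands $\Omega_2$. These are disjoint nonempty subsets of $\Delta$, each a finite union of closed arcs of positive length. For $\alpha,\delta\in(0,1)$, we require $R\ge\alpha$ on $\Omega_1$, $R\le\delta$ on $\Omega_2$, and $0\le R\le1$ everywhere. Put

$$x_1=p_2-p_1,\qquad x_2=p_1,\qquad \epsilon_1=\frac{1-\alpha}{\alpha},\qquad \epsilon_2=\frac{\delta}{1-\delta},$$

and write $i'=3-i$. The requirements become the case $r\equiv1$ of

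$$x_i\ge0\ \text{ on }\Delta,\qquad x_i\le\epsilon_i\,r\,x_{i'}\ \text{ on }\Omega_i,\qquad i=1,2. \tag{1}$$

We allow any fixed continuous *profile* $r:\Omega_1\cup\Omega_2\to(0,1]$, so that tolerances may vary with frequency. For a lowpass filter with $r\equiv1$, system (1) is equivalent to the constraints (45)–(48) of [6] with peak gain one.

Let $\mathcal C\subset\mathcal T_n^2$ be the cone of solutions $x=(x_1,x_2)$. By rescaling $x_1$ and by compactness, there is a threshold $Z_n$ such that $\mathcal C\ne\{0\}$ exactly when $\sqrt{\epsilon_1\epsilon_2}\ge Z_n$. For $r\equiv1$, this is the Zolotarev number of the two sets. The *slack* of the specification is

$$\eta=1-Z_n/\sqrt{\epsilon_1\epsilon_2}.$$

A bisection on $\delta$ drives $\eta$ to zero.

**Definition.** The condition number of $\mathcal C$ in a norm $N$ with closed unit ball $B_N$ is

$$\operatorname{cond}_N\mathcal C=\inf\{N(x):\ x+B_N\subset\mathcal C\}.$$

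This is the reciprocal of the width of the cone [4]. It measures the relative precision needed to hold even the most robust solution. If $aN\le N'\le bN$, the two condition numbers differ by a factor of at most $b/a$.

The condition number also constrains interior point methods. Let $N$ be Euclidean, and let $H$ be the Hessian, at any interior point $x$, of a $\nu$-logarithmically homogeneous self-concordant barrier for $\mathcal C$. The Dikin ellipsoid lies in $\mathcal C$, and $\langle Hx,x\rangle=\nu$ [10]. Hence

$$\lambda_{\max}(H)/\lambda_{\min}(H)\ge(\operatorname{cond}_N\mathcal C)^2/\nu. \tag{2}$$

The authors of [6] call for a better conditioned formulation that does not sample the frequency axis. We therefore ask: *how small can the condition number be made, and what must the coordinates know about the bands?*

The sensitivity of filters to their coefficients was already studied by Kaiser [8]. Bogatyrev, Goreinov and Lyamaev [2] report that their Remez-type multiband computations do not pass order twenty in double precision, and turn to formulas on Riemann surfaces. Filip, Nakatsukasa, Trefethen and Beckermann [3] attribute such failures to the exponential variation of numerator and denominator. They use adaptive barycentric bases, and bound the conditioning of a factorization inside one Remez step in terms of its reference points. The Zolotarev algorithm of Trefethen and Wilber [14] is also adaptive and has no convergence proof.

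On the theoretical side, Gonchar [7] found the $n$-th root asymptotics of Zolotarev numbers, and Levin and Saff [9] studied the limiting distribution of zeros and poles. Such information leaves factors $e^{o(n)}$ undetermined. We know of no earlier bound on the conditioning of the convex problem itself that is uniform in $n$. Theorem 5 gives one, on both sides of the threshold. Theorem 7 shows that the coordinates must depend on the bands.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the bands and on $r$, but never on $n$, $\epsilon_1$ or $\epsilon_2$. We write $A\asymp B$ for $cB\le A\le CB$.

## 2 CONE OF FEASIBLE PAIRS IN A WEIGHTED NORM

The weights come from the classical equilibrium problem for a condenser.

**Theorem 1 (Bagby [1]; see also [13, Chapter VIII]).** *There are unique probability measures $\sigma_i$ on $\Omega_i$ such that $\int\ln|z-\xi|^2\,d(\sigma_1-\sigma_2)(\xi)$ is continuous on the Riemann sphere $\overline{\mathbb C}$ and constant on each $\Omega_i$. Its value on $\Omega_1$ is the smaller one.*

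We can thus choose constants $\kappa_1=0$, $\kappa_2$ and $\gamma>0$ such that

$$u_i(z)=\kappa_i+\int\ln|z-\xi|^2\,d\sigma_i(\xi)\qquad\text{satisfy}\qquad u_{i'}-u_i=\gamma\ \text{ on }\Omega_i. \tag{3}$$

On each component $J$ of $\Omega_i$ we have

$$d\sigma_i(\xi)\asymp\operatorname{dist}(\xi,\text{ends of }J)^{-1/2}\,|d\xi|. \tag{4}$$

To see this, let $g$ be the Green function of $\overline{\mathbb C}\setminus J$ with pole at infinity, and let $h=\gamma+u_i-u_{i'}$. Near $J$, both functions vanish on $J$ and are strictly positive and harmonic off $J$. The maximum principle gives $cg\le h\le Cg$ near $J$. The differences $h-cg$ and $Cg-h$ are then subharmonic there. So $\sigma_i|_J$ is comparable to the equilibrium measure of the arc $J$, whose explicit density satisfies (4). In particular, each $u_i$ is continuous.

Define

$$w_i=\sqrt{\epsilon_i}\,e^{nu_i},\qquad \tilde x_i=x_i/w_i,\qquad \|x\|_w=\max_i\max_\Delta|\tilde x_i|,$$

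and put $\theta=\sqrt{\epsilon_1\epsilon_2}\,e^{n\gamma}$ and $\theta_n=Z_ne^{n\gamma}$. By (3), $\epsilon_iw_{i'}=\theta w_i$ on $\Omega_i$. Therefore $\mathcal C=\mathcal C(\theta)$, where

$$\mathcal C(\tau)=\{x:\ \tilde x_i\ge0\text{ on }\Delta,\ \ \tilde x_i\le\tau r\,\tilde x_{i'}\text{ on }\Omega_i,\ \ i=1,2\}.$$

Moreover, $\mathcal C(\tau)\ne\{0\}$ exactly when $\tau\ge\theta_n$, and $\eta=1-\theta_n/\theta$.

The first lemma is a standard inequality of Bernstein–Walsh type.

**Lemma 2.** *If $p\in\mathcal T_n$ and $|p|\le w_i$ on $\Omega_i$, then $|z^np(z)|\le w_i(z)$ for all $z\in\mathbb C$. In particular, $|p|/w_i$ attains its maximum over $\Delta$ on $\Omega_i$.*

*Proof.* The algebraic polynomial $z^np(z)$ has degree at most $2n$. Hence $\ln|z^np(z)|-\ln w_i(z)$ is subharmonic on $\overline{\mathbb C}\setminus\Omega_i$, including at infinity. Apply the maximum principle. ∎

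Next we replace $w_i$ by a polynomial. The construction is a variant of the usual discretization of a potential by centres of mass [13, Section VI.4]. Let $\Omega_i$ have $m_i$ components. Cut each component $J$ into $\lfloor n\sigma_i(J)\rfloor$ arcs $I$ of equal $\sigma_i$-mass, called cells; there are no cells if this integer is zero. Writing $\mathbb E_I$ for the $\sigma_i$-average over $\xi\in I$, set

$$W_i(z)=4^{m_i}\sqrt{\epsilon_i}\,e^{n\kappa_i}\prod_I\mathbb E_I|z-\xi|^2,\qquad z\in\Delta. \tag{5}$$

There are at most $n$ factors, each of degree at most one, so $W_i\in\mathcal T_n$.

**Lemma 3.** *There is a constant $C_0\ge1$ such that $1\le\tilde W_i\le C_0\min r$ on $\Delta$ for all $n$.*

*Proof.* By Jensen's inequality,

$$D_I=\ln\mathbb E_I|z-\xi|^2-\mathbb E_I\ln|z-\xi|^2\ge0.$$

With $\{\cdot\}$ denoting the fractional part,

$$\ln\tilde W_i=m_i\ln4+\sum_ID_I-\sum_J\{n\sigma_i(J)\}\,\mathbb E_J\ln|z-\xi|^2 .$$

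By (4), $-C\le\mathbb E_J\ln|z-\xi|^2\le\ln4$. This proves the lower bound. It remains to bound $\sum D_I$ over the $M\ge1$ cells of one component $J$.

Parametrize $J$ by normalized mass as $\xi(s)$, $0\le s\le1$. By (4), the speed is comparable to $\psi(s)=\min(s,1-s)$. Chords and arcs are comparable on $J$, so

$$|\xi(s)-\xi(s_0)|\asymp|s-s_0|\,\big(\psi(s_0)+|s-s_0|\big)$$

for all $s,s_0$. Now let $\xi(s_0)$ be a point of $J$ nearest to $z$, at distance $d$. Then

$$|z-\xi(s)|\asymp d+|s-s_0|\,\big(\psi(s_0)+|s-s_0|\big). \tag{6}$$

Say that a cell has rank $k$ if the distance from its parameter interval to $s_0$ lies in $[k/M,(k+1)/M)$. At most three cells have any given rank.

A cell of rank $k\ge1$ has diameter at most $CM^{-1}(\psi(s_0)+k/M)$. By (6), the function $\ln|z-\xi|^2$ oscillates by at most $C/k$ on it. Hoeffding's lemma, $\ln\mathbb Ee^Y-\mathbb EY\le(\operatorname{osc}Y)^2/8$, gives $D_I\le C/k^2$.

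On a cell of rank zero we have $M|s-s_0|\le2$. With $L=d+M^{-1}(\psi(s_0)+M^{-1})$, estimate (6) gives

$$cL\,(M|s-s_0|)^2\le|z-\xi(s)|\le CL .$$

Since the logarithm is integrable at zero, $D_I\le C$. Summing over the ranks completes the proof. ∎

For $x\in\mathcal C(\tau)$, Lemma 2 and $r\le1$ give

$$\max_\Delta\tilde x_i\le\tau\max_\Delta\tilde x_{i'},\qquad i=1,2. \tag{7}$$

Also $W=(W_1,W_2)$ belongs to $\mathcal C(C_0)$. Consequently

$$1\le\theta_n\le C_0 .$$

Bounds of this kind on Zolotarev numbers go back to Gonchar [7] and Ganelius [5]. A specification with $\theta<1$ can thus be rejected at once.

A solution need not be comparable to $W$, since $x_i$ may have zeros outside $\Omega_i$. The key fact is that only boundedly many zeros lie far from $\Omega_i$, and that dividing them out restores the lower bound. Set $T=3C_0^2$.

**Lemma 4.** *Let $S_i$ be compact, with $\Omega_{i'}\subset S_i\subset\Delta\setminus\Omega_i$. There is a constant $C_1\ge1$, depending also on $S_1$ and $S_2$, with the following property. If $x\in\mathcal C(T)$ and $\|x\|_w=1$, then $x_i=d_iy_i$, where $d_i$ is a product of at most $C_1$ factors $|z-\zeta|^2$, the polynomial $y_i\in\mathcal T_n$ is positive, and*

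$$\tilde y_i\ge1/C_1\ \text{ on }S_i,\qquad y_i\le C_1x_i\ \text{ on }\Omega_i,\qquad \tilde y_i\le C_1\ \text{ on }\Delta. \tag{8}$$

*Proof.* By (7) and Lemma 2, some $z_1\in\Omega_{i'}$ satisfies $\tilde x_{i'}(z_1)\ge1/T$. The constraint on $\Omega_{i'}$ then gives $\tilde x_i(z_1)\ge T^{-2}$.

By Fejér's theorem, $x_i$ is a constant multiple of $\prod_{k=1}^n|z-\zeta_k|^2$ on $\Delta$, where $|\zeta_k|\le1$ and $\zeta_k=0$ is allowed. Let $G$ be the Green function of the domain $D=\overline{\mathbb C}\setminus\Omega_i$, taken to be zero when its pole is in $\Omega_i$.

The function $\ln w_i(z)-\ln|z^nx_i(z)|$ is nonnegative on $D$ by Lemma 2. It is harmonic there apart from logarithmic poles at the points $\zeta_k$ and $1/\bar\zeta_k$. By the Riesz decomposition [12, Section 4.5], it is the sum of the corresponding Green functions and of a harmonic function $h\ge0$. Since $D$ is invariant under $z\mapsto1/\bar z$, we obtain

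$$-\ln\tilde x_i(z)=h(z)+2\sum_kG(z,\zeta_k),\qquad z\in\Delta\setminus\Omega_i. \tag{9}$$

At $z_1$, this quantity is at most $2\ln T$.

Fix a connected open set $U\supset S_i$ whose closure is a compact subset of $D$. Call $\zeta_k$ *stray* if it lies in $U$. Since $G\ge c$ on $S_i\times\overline U$, there are at most $C$ stray zeros. Let $d_i$ be the product of their factors.

The terms of (9) other than the stray ones add up to a nonnegative harmonic function on $U$, which is at most $2\ln T$ at $z_1$. By Harnack's inequality, it is at most $C$ on $S_i$. For a stray zero, $G(z,\zeta_k)\le C-\ln|z-\zeta_k|$ on $S_i$. Hence $-\ln\tilde y_i\le C$ on $S_i$.

Finally, $d_i\ge c$ on $\Omega_i$, because $\overline U$ stays away from $\Omega_i$. This gives the second inequality of (8), and Lemma 2 then gives the third. ∎

We measure both feasibility and infeasibility by the margin

$$\mu(x)=\min_{i}\ \min\Big\{\min_\Delta\tilde x_i,\ \ \min_{\Omega_i}\Big(\tilde x_{i'}-\frac{\tilde x_i}{\theta r}\Big)\Big\},\qquad \mu^*=\max_{\|x\|_w=1}\mu(x).$$

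**Theorem 5.** *Fix the bands and the profile. For every $n$ and all tolerances with $\theta\ge1$, the number $\mu^*$ has the sign of $\eta$, and*

$$c\,|\eta|\le|\mu^*|\le|\eta| .$$

*Proof.* Suppose $\|x\|_w=1$ and $\mu(x)=t>0$. Since $\tilde x_{i'}\le1$, we have $x\in\mathcal C((1-t)\theta)$, so $t\le\eta$. If $\eta\le0$, a unit vector of $\mathcal C(\theta_n)$ has margin at least $\eta$. If $\eta<0$, then $\mu^*<0$ because $\mathcal C=\{0\}$. It remains to show that $\mu^*\ge c\eta$ for $\eta>0$ and $\mu^*\le c\eta$ for $\eta<0$. We use Lemma 4 with $S_i=\Omega_{i'}$.

*Case $\eta>0$.* Take a unit vector $x\in\mathcal C(\theta_n)$, the associated pair $y$, and $v=x+(\eta/C_1)y$. On $\Omega_i$, the inequalities (8) give

$$\frac{\tilde v_i}{\theta r}\le(1+\eta)\frac{\tilde x_i}{\theta r}\le(1-\eta^2)\,\tilde x_{i'}\le\tilde v_{i'}-\frac{\eta}{C_1^2}.$$

Let $t=\eta/(C_0C_1^2)$. By Lemma 3, the pair $v+tW$ has margin at least $t$ and norm at most $3$. Thus $\mu^*\ge t/3$.

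*Case $\eta<0$.* Here $1\le\theta<\theta_n\le C_0$, so $|\eta|\le C_0$. Let $x$ be a unit vector with $\mu(x)=-t<0$. We must show that $t\ge c|\eta|$, and may assume $t\le1/(4C_0)$.

The pair $v=x+2tW$ has norm at least $1/2$ and satisfies $\tilde v_i\ge t$ on $\Delta$. On $\Omega_i$,

$$\frac{\tilde v_i}{\theta r}\le\tilde v_{i'}+2C_0t\le3C_0\,\tilde v_{i'} .$$

So $v\in\mathcal C(T)$. Applying Lemma 4 to $v/\|v\|_w$ and scaling back, we find a positive pair $y$ with $y_i\le C_1v_i$ and $\tilde y_{i'}\ge1/(2C_1)$ on $\Omega_i$. For $s=4C_0C_1t$ we obtain, on $\Omega_i$,

$$\frac{\tilde v_i+s\tilde y_i}{\theta r}\le(1+C_1s)(\tilde v_{i'}+2C_0t)\le(1+C_1s)(\tilde v_{i'}+s\tilde y_{i'}).$$

Hence $\theta_n\le(1+C_1s)\theta$, which means $|\eta|\le4C_0C_1^2\,t$. ∎

**Corollary.** *For fixed bands and profile, $\operatorname{cond}_w\mathcal C\asymp1/\eta$ whenever $\eta>0$, uniformly in $n$.*

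*Proof.* Here $\theta>\theta_n\ge1$, so $\mu$ is $C$-Lipschitz in $\|\cdot\|_w$. This gives $\operatorname{cond}_w\mathcal C\le C/\mu^*$. Conversely, suppose $x+B_w\subset\mathcal C$. Subtracting $W_i/C_0$ from one component at a time shows that $\mu(x)\ge1/C_0$. Thus $\|x\|_w\ge1/(C_0\mu^*)$. ∎

## 3 NORMS THAT DO NOT FOLLOW THE BANDS

The price of ignoring the weights is governed by

$$\Gamma=\exp\Big(\max_{i}\big(\max_\Delta u_i-\min_\Delta u_i\big)\Big).$$

By (3), $\Gamma\ge e^\gamma>1$. For lower bounds, we need to know that every solution with small slack really reaches the size of the weights.

**Lemma 6.** *Fix $z_0\in\Delta\setminus\Omega_i$. For every $x\in\mathcal C(T)$, there is $z\in\Delta$ with $|z-z_0|\le1/n$ and*

$$x_i(z)\ge c\,n^{-C}\,\|x\|_w\,w_i(z_0).$$

*The constants may also depend on $z_0$.*

*Proof.* Assume $\|x\|_w=1$. Choose a closed arc centred at $z_0$, of half-length $\ell\le1$ and disjoint from $\Omega_i$. Include it in $S_i$ and apply Lemma 4. The concentric arc of half-length $\ell/n$ contains a point $z$ at distance at least $c/n$ from all stray zeros. There $d_i(z)\ge cn^{-2C_1}$. Also $w_i(z)\ge cw_i(z_0)$, since $u_i$ is Lipschitz on the chosen arc. ∎

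Write $\|x\|_\infty=\max_i\max_\Delta|x_i|$. This norm is within a factor $\mathcal O(\sqrt n)$ of the Euclidean norm of the coefficients of $p_1$ and $p_2$, which are the variables of [6]. Let $\mathcal C_\phi$ be the cone obtained by rotating the bands and the profile through the angle $\phi$. Rotated specifications call, in general, for filters with complex coefficients.

**Theorem 7.** *Fix the bands and the profile, and assume $0<\eta\le1/2$.*

*(a) Suppose $\epsilon_1,\epsilon_2\le1$. Let $\rho=\max w_i(z)/\min w_i(z)$, with both extrema taken over $i$ and $z\in\Delta$. Then $\rho\ge\Gamma^n$ and*

$$c\,n^{-C}\rho\le\operatorname{cond}_\infty\mathcal C\le C\rho/\eta .$$

*(b) With the infimum taken over all norms on $\mathcal T_n^2$,*

$$c\,n^{-C}\,\Gamma^n\le\inf_N\,\sup_\phi\,\operatorname{cond}_N\mathcal C_\phi\le C\,\Gamma^n/\eta .$$

*(c) Let $\hat{\mathcal C}$ be the cone of a second specification of order $n$, with fixed bands and profile and with slack in $(0,1/2]$. Suppose that $\Omega_i\ne\hat\Omega_i$ and $\Omega_i\cup\hat\Omega_i\ne\Delta$ for some $i$. There are $c>0$ and $\Lambda>1$, depending only on the two sets of bands and profiles, such that every norm $N$ satisfies*

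$$\operatorname{cond}_N\mathcal C\cdot\operatorname{cond}_N\hat{\mathcal C}\ge c\,\Lambda^n .$$

Part (c) applies to any two lowpass specifications with different band edges, however close.

*Proof.* Since $\theta\le2\theta_n\le T$, Lemma 6 applies to every element of $\mathcal C$.

(a) The inequality $\rho\ge\Gamma^n$ is immediate. The upper bound follows from the Corollary by comparing norms.

Suppose $x+B_\infty\subset\mathcal C$. Then $x_1,x_2\ge1$, so $\|x\|_w\ge1/\min w_i(z)$. Fix a maximizer $z_i$ of $u_i$ on $\Delta$. If $z_i\notin\Omega_i$, Lemma 6 gives

$$\|x\|_\infty\ge cn^{-C}\|x\|_w\,w_i(z_i).$$

If $z_i\in\Omega_i$, then $w_{i'}(z_i)=\theta w_i(z_i)/\epsilon_i\ge w_i(z_i)$, and Lemma 6 for $x_{i'}$ gives the same inequality. It therefore holds for both indices, which proves the lower bound.

(b) The norm $N(x)=\max_i(\max_\Delta|x_i|/\max_\Delta w_i)$ is invariant under rotation and satisfies $N\le\|\cdot\|_w\le\Gamma^nN$. The Corollary gives the upper bound.

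For the lower bound, we first choose $i$ and $z_\pm\in\Delta$ with

$$u_i(z_+)-u_i(z_-)=\ln\Gamma,\qquad z_+\notin\Omega_i .$$

This is possible. By Lemma 2 with $p=1$, the minimizer $z_-$ can be taken in $\Omega_i$. If $z_+$ lies there too, (3) allows us to replace $i$ by $i'$.

Given any norm $N$, let $b(z)=\max\{|v_i(z)|:v\in B_N\}$. If all pairs in $x+B_N$ are positive, then

$$b\le x_i\le N(x)\,b\quad\text{on }\Delta. \tag{10}$$

Rotate the specification so that $z_-$ becomes a maximizer of $b$. This changes none of the constants. If $x+B_N$ lies in the rotated cone, then Lemma 6 and (10), with the rotated weights and points, give

$$cn^{-C}\|x\|_w\,w_i(z_+)\le\max_\Delta x_i\le N(x)\,b(z_-)\le N(x)\,\|x\|_w\,w_i(z_-).$$

Hence $N(x)\ge cn^{-C}\Gamma^n$.

(c) The function $g=u_i-\hat u_i$ is harmonic on the connected set $\overline{\mathbb C}\setminus(\Omega_i\cup\hat\Omega_i)$, and invariant under $z\mapsto1/\bar z$. If it were constant on an open arc of $\Delta$ in this set, its gradient would vanish on that arc, and $g$ would be constant everywhere. This would give $\sigma_i=\hat\sigma_i$, whereas by (4) their supports differ. So there are $z_\pm\in\Delta\setminus(\Omega_i\cup\hat\Omega_i)$ with $g(z_+)>g(z_-)$.

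Suppose $x+B_N\subset\mathcal C$ and $\hat x+B_N\subset\hat{\mathcal C}$. By (10), $x_i\le N(x)\hat x_i$. Since $\hat u_i$ is Lipschitz near $z_+$, Lemma 6 yields

$$cn^{-C}\|x\|_w\,w_i(z_+)\le N(x)\,\|\hat x\|_{\hat w}\,\hat w_i(z_+).$$

The same inequality holds at $z_-$ with the two specifications exchanged. Their product is $N(x)N(\hat x)\ge cn^{-C}e^{n(g(z_+)-g(z_-))}$. Any $\Lambda$ with $1<\Lambda<e^{g(z_+)-g(z_-)}$ will do. ∎

## 4 FILTER DESIGN

We now evaluate $\Gamma$ for the lowpass problem of [6], and then turn Theorem 5 into a formulation for arbitrary bands.

### Description

Write $z=e^{j\omega}$. The lowpass bands are $|\omega|\le\omega_a$ and $\omega_b\le|\omega|\le\pi$, where $0<\omega_a<\omega_b<\pi$. Put

$$a=\cos\omega_a,\qquad b=\cos\omega_b,\qquad k=\frac{\tan(\omega_a/2)}{\tan(\omega_b/2)},\qquad q=e^{-\pi K'/K},$$

where $K$ and $K'$ are the complete elliptic integrals of the first kind with moduli $k$ and $k'=\sqrt{1-k^2}$.

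**Proposition 8.** *For lowpass bands,*

$$\Gamma^2=\frac{2}{q\,(a-b)}\,\max\Big\{\frac{1-a}{1+b},\ \frac{1+b}{1-a}\Big\}.$$

*Proof.* Use the variable $t=(z+z^{-1})/2$. The function $u_1-u_2$ is affine in the real part of the Schwarz–Christoffel integral $\int((1-t^2)(a-t)(t-b))^{-1/2}dt$. So the images $\nu_1,\nu_2$ of $\sigma_1,\sigma_2$ have densities proportional to the modulus of this integrand, on $[a,1]$ and $[-1,b]$ respectively. Up to a constant, $u_i(t)=\int\ln|t-\tau|\,d\nu_i(\tau)$ for $t\in[-1,1]$.

Thus $u_1$ decreases on $[-1,a]$ and $u_2$ increases on $[b,1]$. On the bands, the two functions differ by constants. It follows that

$$\ln\Gamma=\max\{u_2(1)-u_2(b),\ u_1(-1)-u_1(a)\}.$$

The first difference is the $\nu_2$-mean of $-\ln s$, where $s=(b-\tau)/(1-\tau)$. Set $s_1=(1+b)/2$ and $s_2=(a-b)/(1-a)$, so that $k^2=s_1/(s_1+s_2)$. The density of $s$ on $[0,s_1]$ is proportional to $(s(s_1-s)(s+s_2))^{-1/2}$. Hence $s=s_1\operatorname{cn}^2(v,k)$ with $v$ uniform on $[0,K]$. The classical integral [11, Section 22.14]

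$$\int_0^K\ln\operatorname{cn}(v,k)\,dv=\frac K2\ln\frac{k'}k-\frac\pi4K'$$

gives $u_2(1)-u_2(b)=-\frac12\ln(qs_1s_2)$. The second difference is obtained by replacing $(a,b)$ with $(-b,-a)$, which leaves $k$ unchanged. ∎

### Formulation

For general bands, consider the problem

$$\begin{array}{lll}\max\limits_{x,\,t}&t\\[2pt] \text{s.t.}&x_i-tW_i\ge0&\text{on }\Delta,\quad i=1,2,\\[2pt] &\epsilon_ir\,(x_{i'}-tW_{i'})-x_i\ge0&\text{on }\Omega_i,\quad i=1,2,\\[2pt] &\ell(x)=1,\end{array} \tag{11}$$

where $\ell(x)$ is the mean of $\frac12(x_1/W_1+x_2/W_2)$ over $\Delta$.

If $r$ is constant on each band, every inequality in (11) says that an element of $\mathcal T_n$ is positive on the circle or on an arc. By Theorems 3 and 5 and Lemma 6 of [6], problem (11) is then an exact semidefinite program.

To choose coordinates, write $W_i$ as a constant multiple of $\prod_{m=1}^n|z-\zeta_m|^2$. A cell $I$ contributes the point $\zeta$ of the open unit disc with $2\zeta/(1+|\zeta|^2)=\mathbb E_I\xi$. The remaining $\zeta_m$ are zero. The Takenaka–Malmquist functions [15]

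$$\varphi_m(z)=\frac{z\sqrt{1-|\zeta_m|^2}}{1-\bar\zeta_mz}\ \prod_{l<m}\frac{z-\zeta_l}{1-\bar\zeta_lz},\qquad m=1,\dots,n,$$

are orthonormal on $\Delta$ and vanish at the origin. So $1$, $\sqrt2\operatorname{Re}\varphi_m$ and $\sqrt2\operatorname{Im}\varphi_m$ form an orthonormal basis of $\{p/W_i:p\in\mathcal T_n\}$. Expand $x_i/W_i$ in this basis, and let $|x|$ be the Euclidean norm of all the coefficients.

**Theorem 9.** *Fix the bands and the profile. If $\theta\ge1$ and $\eta\ne0$, the optimal value $t^*$ of (11) has the sign of $\eta$, and $|t^*|\ge c|\eta|$. If $\eta>0$, the condition number of $\mathcal C$ in the norm $|\cdot|$ is at most $Cn/\eta$.*

*Proof.* By Lemma 3, $|\ell(x)|\le\|x\|_w$. If $\eta>0$, take a unit vector $x$ of margin $\mu^*$. Then $0<\ell(x)\le1$, and $(x/\ell(x),\mu^*/C_0)$ is feasible. If $\eta<0$, every feasible $(x,t)$ has $t<0$ and $\|x\|_w\ge1$, so $C_0t\le\mu(x)\le\mu^*$. Theorem 5 now gives the first assertion.

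The squares of the basis functions add up to

$$1+2\sum_m\frac{1-|\zeta_m|^2}{|z-\zeta_m|^2}\le1+4\sum_m\frac1{|z-\zeta_m|}.$$

For the point $\zeta$ of a cell $I$ of rank $k$, estimate (6) gives

$$|z-\zeta|^2\ge\tfrac12\mathbb E_I|z-\xi|^2\ge c\,\big((k+1)/n\big)^4 .$$

The sum is therefore at most $Cn^2$. By the Cauchy–Schwarz inequality,

$$\|f\|_{L^\infty(\Delta)}\le Cn\,\|f\|_{L^2(\Delta)}\qquad\text{for }f=p/W_i,\ \ p\in\mathcal T_n. \tag{12}$$

Thus $|x|/\sqrt2\le\|x\|_w\le Cn|x|$, and the Corollary applies. ∎

### Algorithm

Assume that $r$ is constant on each band.

**Step 0** Compute $\sigma_1$, $\sigma_2$ and $\gamma$. They depend neither on the order nor on the tolerances.

**Step 1** Form the products (5) and the bases above. A change of tolerances only rescales $W_1$ and $W_2$.

**Step 2** If $\theta<1$, reject the specification. Otherwise determine the sign of $t^*$ in (11). Repeat within a bisection on $\delta$ if desired.

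**Step 3** From a point with $t>0$, recover the filter by spectral factorization of $p_1=x_2$ and $p_2=x_1+x_2$.

Step 2 has a well-centred starting point. Add the constraint $t\ge-2C_0$ and use the norm $\max(\|x\|_w,|t|)$ on the hyperplane $\ell(x)=1$. By Lemma 3, the feasible set contains a ball of radius $c$ about $(W,-C_0)$. It lies in a ball of radius $Cn^2$. Indeed $t\le1$, the functions $x_i/W_i+2C_0$ are nonnegative with bounded mean, and (12) implies $\|f\|_{L^\infty}\le Cn^2\|f\|_{L^1}$.

The conjugates of the dual barriers used in [6] give this set a self-concordant barrier with parameter $\nu=\mathcal O(n)$. When the ratio of the two radii is $\varrho$, the path-following method of [10, Section 3.2] reaches relative accuracy $\varepsilon$ in $\mathcal O(\sqrt\nu\ln(2\nu\varrho/\varepsilon))$ Newton steps. By Theorem 9, a specification with $\eta\neq0$ is therefore decided in

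$$\mathcal O\big(\sqrt n\,\ln(2+n/|\eta|)\big)$$

Newton steps. This count assumes exact arithmetic and does not include the cost of evaluating the conjugate barriers.

### Discussion

The figure in [6] has band edges $0.225$ and $0.275$. If these are read in cycles per sample, Proposition 8 gives $q\approx0.0473$ and $\Gamma\approx11.6$. By (2) and Theorem 7, the exponential factor in the lower bound for barrier Hessians is at least $\Gamma^{2n}$, which is about $8\cdot10^{14}$ at $n=7$. This is close to the limit of double precision and is consistent with the reported failure. It is only an indication, because we have not estimated the other factors.

If the bands and the profile are symmetric under conjugation, then $W_1$ and $W_2$ are even in $\omega$. Averaging a solution of (11) with its reflection then gives a filter with real coefficients. The lower bounds in Theorem 7(a) and (c) hold, with the same proofs, on the subspace of even pairs.

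Our results concern the geometry of the feasible cone and are not a rounding-error analysis of a particular semidefinite solver. They do not say how the constants behave as a transition band shrinks or as $\min r$ tends to zero. Responses with more than two target levels are not covered.

## References

[1] T. Bagby, *The modulus of a plane condenser*, J. Math. Mech. **17** (1967), 315–329.

[2] A. B. Bogatyrev, S. A. Goreinov, and S. Yu. Lyamaev, *Analytical approach to the multiband filter synthesis and comparison to other approaches*, arXiv:1612.01753, 2016.

[3] S.-I. Filip, Y. Nakatsukasa, L. N. Trefethen, and B. Beckermann, *Rational minimax approximation via adaptive barycentric representations*, SIAM J. Sci. Comput. **40** (2018), A2427–A2455.

[4] R. M. Freund and J. R. Vera, *Condition-based complexity of convex optimization in conic linear form via the ellipsoid algorithm*, SIAM J. Optim. **10** (1999), 155–176.

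[5] T. Ganelius, *Some extremal functions and approximation*, Fourier Analysis and Approximation Theory (Budapest, 1976), North-Holland, 1978.

[6] Y. Genin, Y. Hachez, Yu. Nesterov, and P. Van Dooren, *Convex optimization over positive polynomials and filter design*, CESAME, Université catholique de Louvain, 2000.

[7] A. A. Gonchar, *Zolotarev problems connected with rational functions*, Mat. Sb. **78(120)** (1969), 640–654.

[8] J. F. Kaiser, *Some practical considerations in the realization of linear digital filters*, Proceedings of the 3rd Allerton Conference on Circuit and System Theory, 1965, pp. 621–633.

[9] A. L. Levin and E. B. Saff, *The distribution of zeros and poles of asymptotically extremal rational functions for Zolotarev's problem*, J. Approx. Theory **110** (2001), 88–108.

[10] Yu. Nesterov and A. Nemirovskii, *Interior-point polynomial algorithms in convex programming*, SIAM, 1994.

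[11] F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark (eds.), *NIST handbook of mathematical functions*, Cambridge University Press, 2010.

[12] T. Ransford, *Potential theory in the complex plane*, Cambridge University Press, 1995.

[13] E. B. Saff and V. Totik, *Logarithmic potentials with external fields*, Springer, 1997.

[14] L. N. Trefethen and H. D. Wilber, *Computation of Zolotarev rational functions*, arXiv:2408.14092, 2024.

[15] J. L. Walsh, *Interpolation and approximation by rational functions in the complex domain*, American Mathematical Society, 1935.
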